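# Choosing Before the Reports Are In: Causal Client Selection and Routing for Federated Learning in LEO Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In on-orbit federated learning (FL), a satellite's utility is known only when its training ends, and its links may expire before slower satellites report. The scheme of Zhao et al. selects clients with all utilities in hand, yet lets early clients upload at once. We ask how much of that optimum a causal policy can keep. The setting is a known time-varying graph with $I$ satellites, one server and integer capacities, where updates are forwarded without copying or aggregation. For any constant link capacity, every causal policy loses a factor $\Omega(\log I)$ in the worst case. If all capacities are at least two models, splitting updates achieves $O(\log I)$ for 0/1 utilities, and $O(\log I\log\log I)$ for arbitrary utilities with randomization. If unit capacities are allowed, the best deterministic ratio equals the number of distinct release times, while a randomized single-path policy achieves $O(\log^2 I)$.

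**Index Terms**—Satellite networks, client selection, time-varying graphs, competitive analysis, online rounding.

## I. INTRODUCTION

When both the server and the clients of FL are low earth orbit (LEO) satellites, the updates share relay links that come and go. Zhao et al. [1] therefore select clients and route their uploads jointly on a time-varying graph. The utility of a client depends on a gradient norm that it reports after training.

Their selection uses the reports of all candidates. Their constraint (9), however, lets a client upload as soon as its own training ends. The optimal schedule can thus depend on reports that do not yet exist. Waiting for the last report is no remedy, since an early client's only link may be gone by then. We ask how much is necessarily lost when each transmission depends only on past reports.

The follow-up study [2] classifies the offline complexity of such routing problems, so the closest work on our question lies in online routing. On $n$ nodes, the algorithms of [3], [4] are $O(\log n)$-competitive when capacities exceed demands by a logarithmic factor. The splittable, all-or-nothing algorithm of [5] drops that assumption, but violates capacities by a logarithmic factor. With unit capacities and arbitrary source–destination pairs, even randomized preemptive algorithms lose a polynomial factor [6]. For packet routing with small capacities, polylogarithmic ratios are known on lines, rings, trees and grids [7], [8].

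We obtain polylogarithmic ratios for one destination on every topology, with constant capacities that are never violated. We know of no earlier result of this kind. Let $B$ be the smallest capacity, counting the selection budget as a capacity. Our contributions are as follows.

1. For $B\ge2$, we give a deterministic $O(\log I)$-competitive policy for 0/1 utilities. For arbitrary utilities, a randomized version has ratio $O(\log I\,(1+\log\log I/B))$.
2. For every $B\ge1$ and arbitrary utilities, we give a randomized $O(\log^2 I)$-competitive policy that never splits an update. It rests on a theorem for rounding single-sink flows online.
3. We prove a lower bound of $\Omega(\log(I/B))$, even with randomization, rerouting, discarding and partial credit.
4. For $B=1$, we show that the best deterministic ratio is exactly the number of release times.

We borrow exponential prices from [3], [4], random selection of utility classes from [9], and diamond graphs from the online Steiner tree lower bound of [10]. Online rounding with exact marginals was studied for matchings in [11].

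## II. SYSTEM MODEL

### A. Inter-Satellite Routing Model

There are $I\ge2$ satellites, including the server $s$, and $K$ snapshots. Node $(i,k)$ is satellite $i$ in snapshot $k$. A link within a snapshot gives two opposite arcs with the same positive integer capacity, measured in models. Cache arcs $(i,k)\to(i,k+1)$ have infinite capacity.

At most $r\le I$ clients may be selected. We encode this budget by a sink $t$ and an arc $(s,K)\to t$ of capacity $r$. The link arcs and this arc are the *finite* arcs. Write $c_e$ for the capacity of arc $e$, and $B$ for the smallest capacity.

Candidate $i\ne s$ has one unit of data, its update, at node $u_i=(i,\kappa_i)$. Here $\kappa_i$ is its release snapshot, the first one after its training. Its utility $w_i\ge0$ corresponds to the negated coefficient in objective (18a) of [1]. We ignore candidates that have zero utility or cannot reach $t$.

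### B. Problem Formulation

Let OPT be the largest total utility of clients whose updates can be routed to $t$ together. This is problem (18) of [1], with "exactly $r$" relaxed to "at most $r$". With integer capacities it is a minimum cost flow problem [12]; the hardness reduction in [1] uses capacities smaller than one model. The losses below are therefore due to missing information alone.

A *causal policy* knows the graph and the release snapshots, and learns $w_i$ at the start of snapshot $\kappa_i$. It then decides the transmissions of that snapshot. As in [1], control messages take no time, and data may be split but not copied or combined. Data may be discarded. The policy earns $w_i$ if all of update $i$ reaches $t$.

A policy is *$\rho$-competitive* if its expected earning is at least $\mathrm{OPT}/\rho$ for every utility vector fixed in advance. Our policies process reports one at a time in order of release. Logarithms are to base two, and $w(A)=\sum_{i\in A}w_i$.

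## III. ALGORITHMS

### A. Prices and Utility Range

Suppose first that utilities lie in a known range $[1,R]$, and let
$$q=\lceil 2\log(RI+1)\rceil+2 .$$
Both algorithms buy *tickets*, which are paths to $t$. If $n_e$ tickets contain the finite arc $e$, its price is
$$p_e=\frac{(1+1/c_e)^{n_e}-1}{I}. \tag{1}$$
Cache arcs are free. Let $\pi(v)$ be the least price of a path from $v$ to $t$. It never decreases, and $\pi(t)=0$.

Some cheapest path has at most $I$ finite arcs, because a return to a satellite can be replaced by caching. Client $i$ may buy a ticket at $v$ only if $\pi(v)<w_i$, and the ticket is such a cheapest path from $v$. The next lemma is the standard analysis of [3], [4].

**Lemma 1.** *Every finite arc has $n_e\le qc_e/2$. Moreover, suppose client $i$ buys $\nu_i$ tickets, and every client $i$ outside a set $A$ ends with $\pi(u_i)\ge w_i$. Then*
$$\mathrm{OPT}\le w(A)+2\sum_i\nu_iw_i. \tag{2}$$

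*Proof.* Before the last purchase through $e$ we have $p_e<R$. Since $(1+1/c_e)^{c_e}\ge2$, this gives $n_e\le c_e\log(RI+1)+1\le qc_e/2$.

A purchase at $v$ raises $c_ep_e$ by $p_e+1/I$ on each finite arc of the ticket. It therefore raises $\sum_ec_ep_e$ by at most $\pi(v)+1\le2w_i$. At the final prices, the optimal flow costs at most $\sum_ec_ep_e$, and each of its clients $i\notin A$ contributes at least $w_i$ to that cost. This proves (2). $\square$

**Lemma 2.** *A policy that is $\rho$-competitive for utilities in $[1,I^2]$ yields a randomized $4\rho$-competitive policy for arbitrary utilities.*

*Proof.* Draw $\xi\in\{0,1\}$ uniformly, and form the bands $[I^{2j+\xi},I^{2j+\xi+2})$ for $j\in\mathbb Z$. Run the policy, with rescaled utilities, on the highest band seen so far. When a higher band appears, discard all data and restart. The last run sees every client in the band of the largest utility $w_{\max}$.

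With probability $1/2$, this band contains $[w_{\max}/I,w_{\max}]$. The other clients then have total utility below $w_{\max}$. The band's optimum is at least $w_{\max}$, and hence at least $\mathrm{OPT}/2$. $\square$

### B. Splittable Uploads with Capacity at Least Two

We cut each update into $q$ fragments and give each fragment a ticket. The difficulty is that the price at the source may rise too high before the client has $q$ tickets. The remaining fragments then advance on reserved capacity and get their tickets farther on.

Round utilities down to powers of two, and let $M=\lceil\log q\rceil+1$. The *class* of client $i$ is $\log w_i \bmod M$. We serve $b=\min\{M,\lfloor B/2\rfloor\}$ classes, chosen uniformly at random, and ignore the others.

Each finite arc has one *seat* of capacity one for each served class. A fragment's route consists of a *seated part* followed by a ticket. A client is *alive* if it has been admitted and not discarded. An alive client holds the seat of its class on every finite arc in its fragments' seated parts.

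**Algorithm 1** (on the report of a client $i$ of a served class)

1. If $\pi(u_i)\ge w_i$, reject $i$. Otherwise admit $i$ and fix a currently cheapest path $P$ from $u_i$ to $t$.
2. Plan the $q$ fragments in turn. Each starts at $u_i$ with $P$ as its *guide*. At its current node $v$, apply the first rule that fits, and repeat until it stops.
   - (a) If $\pi(v)<w_i$, buy a ticket at $v$ and stop.
   - (b) If the guide was borrowed and ends at $v$, take over the lending fragment's ticket and stop.
   - (c) Let $e$ be the next arc of the guide. If another client $j$ holds the seat of $i$'s class on $e$, discard $j$. In that case choose one fragment of $j$ seated on $e$, and borrow its seated part from $e$ onward as the new guide. Cross $e$.
3. When a fragment stops, delete the cycles from its walk. The resulting path is its seated part.

**Theorem 3.** *Let $B\ge2$.*

*(i) For 0/1 utilities, Algorithm 1 serving the only nonempty class is deterministic and $(4\log(I+1)+7)$-competitive. It never discards or reroutes an admitted update.*

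*(ii) For utilities in $[1,R]$, it is $(8q+4)M/b$-competitive. Hence arbitrary utilities admit a randomized ratio of $O(\log I\,(1+\log\log I/B))$.*

*Proof.* Every walk stops, because rule (a) applies at $t$ and rule (b) at the end of a borrowed guide. The rules preserve three properties:

- Each seat has at most one holder.
- Each ticket serves at most one fragment of an alive client.
- If client $j$ holds a seat on an arc leaving $v$, then $\pi(v)\ge w_j$.

The third holds because rule (c) is reached only when rule (a) fails, and prices never fall.

In each snapshot we execute the routes of the clients then alive. A new route starts at $u_i$, so it uses no past snapshot, and the route of an alive client never changes. By Lemma 1, the load of a finite arc is at most $b+n_e/q\le c_e$. Thus the policy is causal and feasible.

Next consider the discards caused by $i$. The seats on a borrowed guide have just been vacated. Each fragment therefore discards at most one client $j$, and does so at a node $v$ of $P$. Client $j$ already held that seat when $i$ was admitted. At that moment,
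$$w_j\le\pi(v)\le\pi(u_i)<w_i ,$$
because $P$ was a cheapest path. The two clients share a class, so $w_j\le2^{-M}w_i\le w_i/(2q)$. Client $i$ thus discards utility at most $w_i/2$.

Let $A$ be the set of all admitted clients. Summing over $A$ shows that the policy earns at least $w(A)/2$. By (2), the optimum for the served clients with rounded utilities is at most $(2q+1)w(A)$. Its expectation is at least $b\cdot\mathrm{OPT}/(2M)$. Together with Lemma 2, this proves (ii).

For 0/1 utilities take $R=1$. No discard occurs, since one would require $w_j<w_i$. The ratio is then $2q+1\le4\log(I+1)+7$. $\square$

We remark that the proof does not use link symmetry. With $K=1$, part (i) is an irrevocable $O(\log n)$-competitive algorithm for splittable, all-or-nothing unit requests to one sink. It needs capacity two, where [3] needs logarithmic capacity.

### C. Single-Path Uploads with Any Integer Capacities

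A link of capacity one has no room for both seats and tickets. We instead maintain a random integer flow whose mean is bounded by a fractional solution. The key fact is that such a flow rarely obstructs a given node if its mean load is small.

The *residual graph* of a flow under arc costs $\lambda\ge0$ has two kinds of arcs. Each unsaturated arc $e$ appears with cost $\lambda_e$, and the reverse of each used arc $e$ appears with cost $-\lambda_e$.

**Lemma 4.** *Consider a network with positive integer or infinite capacities and costs $\lambda\ge0$, in which the only arc at $t$ enters it and has capacity $r$. Let $\psi$ be a random feasible integer flow to $t$, with nonnegative supplies and finitely many values. Suppose that:*

- *$\psi$ is acyclic and its residual graph has no negative cycle;*
- *$\mathbb E\psi_e\le\varepsilon c_e$ on every finite arc, for some $\varepsilon>0$.*

*Let $\delta(v)$ and $d(v)$ be the distances from $v$ to $t$ in the network and in the residual graph, respectively. Then every node $u$ that can reach $t$ satisfies*
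$$\Pr[d(u)>\delta(u)]<(2\lfloor\log r\rfloor+3)\,\varepsilon .$$

*Proof.* Delete the nodes that cannot reach $t$, as they carry no flow. Let $X=\{v:d(v)>\delta(v)\}$, so $t\notin X$. Call $e=(v,v')$ *tight* if $\delta(v)=\lambda_e+\delta(v')$. Call it an *exit* if it is tight, $v\in X$ and $v'\notin X$.

Every exit is saturated, since otherwise $d(v)\le\lambda_e+d(v')\le\delta(v)$.

Decompose $\psi$ into unit paths. Suppose a path visits $v\notin X$ and later $v'$, with cost $\ell$ in between. Its reverse lies in the residual graph, so
$$d(v')\le d(v)-\ell\le\delta(v)-\ell\le\delta(v').$$
Hence $v'\notin X$. Taking $v'=t$ gives $\ell\le\delta(v)$, so the path is tight from $v$ onward. Each path therefore uses at most one exit, and only tight arcs after it.

Let $h(v)=\Pr[v\in X]$ and $\beta_e=\Pr[e\text{ is an exit}]$. Infinite arcs have $\beta_e=0$ and are omitted from the sums below. For a finite arc, $c_e\beta_e$ is the expected number of paths using $e$ as an exit. Thus every tight arc $e=(v,v')$ satisfies
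$$h(v)-h(v')\le\beta_e\le\varepsilon. \tag{3}$$

For $z\ge0$, let $\Gamma(z)$ be the total capacity of the tight arcs $(v,v')$ with $h(v')\le z<h(v)$. These arcs are finite by (3). Put $J(z)=\int_z^\infty\Gamma(z')\,dz'$. The expected number of paths is at most $\varepsilon r$, so
$$J(0)\le\sum_ec_e\beta_e\le\varepsilon r. \tag{4}$$

We claim that
$$J(z+\varepsilon)\le\sum_{e=(v,v'):\,h(v')>z}c_e\beta_e\le\varepsilon\,\Gamma(z). \tag{5}$$
For the first inequality, an arc contributing to $J(z+\varepsilon)$ has $h(v)>z+\varepsilon$. By (3), it has $h(v')>z$ and contributes at most $c_e\beta_e$.

For the second, the sum is the expected number of paths that exit to a node with $h>z$. Each continues on tight arcs to $t$, where $h=0$, and so uses an arc counted in $\Gamma(z)$. Those arcs carry expected flow at most $\varepsilon\Gamma(z)$.

Integrating (5) over $[z,z+\varepsilon]$ and using that $J$ is nonincreasing gives $J(z+2\varepsilon)\le J(z)-J(z+\varepsilon)$. Consequently $J(z)\ge2J(z+2\varepsilon)$.

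A cheapest path from $u$ shows that $\Gamma(z)\ge1$ for $0\le z<h(u)$. Let $j=\lfloor\log r\rfloor+1$. If $h(u)\ge(2j+1)\varepsilon$, then $J(2j\varepsilon)\ge\varepsilon$, and so $J(0)\ge2^j\varepsilon>\varepsilon r$. This contradicts (4). $\square$

**Theorem 5.** *Let $\varepsilon=1/(2\lfloor\log r\rfloor+4)$. Suppose each report comes with a number $x_i\in[0,1]$ and a unit flow $g_i$ from $u_i$ to $t$. Assume that these do not depend on the policy's random choices, and that $\sum_ix_ig_i\le c$. Then a causal policy delivers each update $i$, whole and on a single path, with probability exactly $\varepsilon x_i$.*

*Proof.* We maintain a random *plan* with finitely many values. It consists of a set $S$ of admitted clients and a feasible acyclic integer flow $F$ sending one unit from each of them to $t$. Before report $i$, the invariant is
$$\Pr[j\in S]=\varepsilon x_j\quad(j<i),\qquad \mathbb EF_e\le\varepsilon y_e\quad(e\text{ finite}), \tag{6}$$
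where $y=\sum_{j<i}x_jg_j$. The policy computes the distribution of the plan and follows one sample.

Let $H$ be the subnetwork on $t$ and the snapshots from $\kappa_i$ onward. The restriction of $F$ to $H$ has nonnegative supplies, namely the cached updates and those admitted in snapshot $\kappa_i$.

A *continuation* of a plan is a pair $(a,\psi)$ with $a\in\{0,1\}$. Here $\psi$ is a feasible acyclic integer flow in $H$ that routes these supplies and $a$ further units from $u_i$. Each plan has finitely many continuations.

Optimize over joint distributions of a plan and a continuation, keeping the distribution of the plan fixed:
$$\max\ \tau=\mathbb Ea\quad\text{s.t.}\quad \mathbb E[\psi_e-a\,g_{i,e}]\le\varepsilon y_e\ \ (e\in H\text{ finite}),\qquad\tau\le\varepsilon x_i. \tag{7}$$
This is a linear program, and leaving every plan unchanged is feasible. We show that its optimum is $\varepsilon x_i$.

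Suppose that $\tau<\varepsilon x_i$ at the optimum. The last constraint then has multiplier zero. Let $\lambda_e\ge0$ be the other multipliers, with $\lambda_e=0$ on cache arcs. By complementary slackness, each continuation of positive probability maximizes
$$a(1+\lambda\cdot g_i)-\lambda\cdot\psi \tag{8}$$
among the continuations of its plan.

Removing flow cycles never decreases (8). Hence the residual graph of $\psi$ has no negative cycle, as pushing one unit around it would increase (8). Likewise, if $a=0$, augmenting along a cheapest residual path from $u_i$ cannot increase (8). Thus $a=0$ implies
$$d(u_i)\ge1+\lambda\cdot g_i>\delta(u_i).$$

Also $\mathbb E\psi_e\le\varepsilon(y_e+x_ig_{i,e})\le\varepsilon c_e$, so Lemma 4 applies. It gives
$$1-\tau=\Pr[a=0]<(2\lfloor\log r\rfloor+3)\varepsilon=1-\varepsilon .$$
Then $\tau>\varepsilon\ge\varepsilon x_i$, a contradiction.

The policy samples a continuation from an optimal solution of (7), conditional on its own plan. It admits $i$ if $a=1$, and replaces $F$ on $H$ by $\psi$. This preserves (6) and changes no past transmission.

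In each snapshot, the integer flow decomposes into unit paths from the current positions of the updates to their next positions. Moving one update along each path delivers every admitted update whole. $\square$

**Algorithm 2** (on the report of client $i$)

1. Buy tickets at $u_i$ until $\nu_i=q$ or $\pi(u_i)\ge w_i$.
2. If $\nu_i=0$, reject $i$. Otherwise let $x_i=\nu_i/q$, and let $g_i$ be the average of the tickets bought.
3. Solve (7) and sample the next plan as in Theorem 5.

**Theorem 6.** *For every $B\ge1$ and arbitrary utilities, there is a randomized causal policy with ratio $O(\log I\cdot\log 2r)$ that never splits an update.*

*Proof.* First let the utilities lie in $[1,I^2]$. The tickets depend only on the reports, and Lemma 1 gives $\sum_ix_ig_i\le c$. Applying (2) with $A=\{i:x_i=1\}$ gives
$$\mathrm{OPT}\le(2q+1)\sum_iw_ix_i .$$
By Theorem 5, Algorithm 2 earns $\varepsilon\sum_iw_ix_i$ in expectation, so its ratio is $(2q+1)/\varepsilon$. Lemma 2 removes the range assumption. $\square$

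Program (7) is exponentially large as written. Theorem 6 concerns the competitive ratio, not the running time.

## IV. LOWER BOUNDS

### A. From Layered Graphs to Symmetric Snapshots

Let $D$ be a layered directed graph in which the arcs of step $k$ go from layer $k-1$ to layer $k$. The last layer is a single node, the server. Candidates are attached to arcs.

Create one satellite for each node, one for each candidate, and one relay satellite for each arc. All links are symmetric and have capacity $B$.

- Snapshot $2k-1$ links the relay of each step-$k$ arc to the arc's tail.
- Snapshot $2k$ links that relay to the arc's head and to its candidates, which are released then.

**Lemma 7.** *For data that can still reach the server, this network acts as follows. Each arc takes at most $B$ units from its tail before its candidates report. It then passes to its head at most $B$ units, drawn from this data and its candidates' updates. Every such routing is realizable.*

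*Proof.* The components of snapshot $2k-1$ are stars centered at the tails, which have no later links. The components of snapshot $2k$ are trees centered at the heads, and only the heads can retain usable data afterward. Data from an arc's relay or candidates must cross that relay's link to reach the head. Conversely, forwarding along these links realizes any routing of the stated form. $\square$

### B. Randomized Policies

**Theorem 8.** *For all integers $B\ge1$ and $L\ge0$, there is an instance with at most $(B+3)4^L$ satellites and smallest capacity $B$ on which no randomized causal policy has ratio below $(L+4)/4$. This holds for 0/1 utilities, even if partly delivered updates earn proportional credit.*

*Proof.* Let $D_0$ be one arc with $B$ candidates. Build $D_j$ from two *stages* in series, each consisting of two parallel copies of $D_{j-1}$ with common endpoints. Then $D_j$ has $4^j$ arcs, at most $2\cdot4^j$ nodes, and $2^j$ arcs per step. Apply Lemma 7 to $D_L$, with $r=B2^L$.

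Give each stage of the recursion an independent fair coin. Call $D_L$ *active*. In each stage of an active copy, the coin makes one of the two parallel copies active. Candidates on active arcs have utility one, and all others have utility zero. Only data of utility one is counted below.

An active $D_j$ contains $B2^j$ updates. By induction, it can deliver them all to its end node if nothing else enters it. The first stage brings its updates to the middle node. They cross the second stage through its inactive copy, which has capacity $B2^{j-1}$, while the active copy delivers its own. Hence $\mathrm{OPT}=r$ for all coin outcomes.

Fix a deterministic policy. For a copy $Q$ of $D_j$, let $v_{\rm in}(Q)$ be the unused fraction of the $B2^j$ units that its first arcs can take from its start node. Define $v_{\rm out}(Q)$ likewise for the data that its last arcs pass to its end node. Both lie in $[0,1]$. By Lemma 7, $v_{\rm in}(Q)$ does not depend on the coins inside $Q$.

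Define $\alpha_0=1$ and $1-\alpha_j=(1-\alpha_{j-1}/2)^2$. We claim that, given any outside coins that make $Q$ active,
$$\mathbb E\,v_{\rm out}(Q)\ge(1-\alpha_j)\,v_{\rm in}(Q). \tag{9}$$

This is trivial for $j=0$. For $j>0$, consider either stage of $Q$. The values $v_{\rm in}$ of its two copies are fixed before any report depends on its coin. The inactive copy gains no data, so it has $v_{\rm out}\ge v_{\rm in}$. The active copy satisfies (9) with index $j-1$.

Each copy is active with probability $1/2$. Given the earlier reports, the expected average of the two values $v_{\rm out}$ is therefore at least $1-\alpha_{j-1}/2$ times the average of the two values $v_{\rm in}$. The second stage takes no more data than the first passes on. Combining the two stages proves (9).

Since $v_{\rm in}(D_L)=1$, the policy delivers at most $\alpha_Lr$ units in expectation. Moreover,
$$\frac1{\alpha_j}=\frac1{\alpha_{j-1}}+\frac1{4-\alpha_{j-1}}\ge\frac1{\alpha_{j-1}}+\frac14 ,$$
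so $\alpha_L\le4/(L+4)$. For a randomized policy, averaging over its own choices gives a fixed coin outcome on which its expected earning is at most $\alpha_Lr$. $\square$

Take $L=\lfloor\frac12\log(I/(B+3))\rfloor$ and add isolated satellites. Together with Theorem 3, this gives the following.

**Corollary 9.** *Let $2\le B\le\sqrt I$. Over instances with $I$ satellites and capacities at least $B$, the best ratio for 0/1 utilities is $\Theta(\log I)$, with or without randomization. If also $B\ge\log\log I$, the best randomized ratio for arbitrary utilities is $\Theta(\log I)$.*

### C. Deterministic Policies with Unit Capacities

**Theorem 10.** *Over instances with $B\ge1$ and at most $N$ distinct release snapshots, the best deterministic ratio is exactly $N$. The lower bound uses unit links, 0/1 utilities and $O(N^2)$ satellites, and allows splitting.*

*Proof.* For the upper bound, compute at each release snapshot an optimal selection among the clients just released. If it is worth more than the current selection, discard the current one and switch. The sum of these optima is at least OPT, and the policy keeps the largest.

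For the lower bound, take arcs $[k,a]$ for $1\le a\le k\le N$, called *gates*, each with one candidate. Join the head of $[k,a]$ to the tails of $[k+1,a]$ and $[k+1,a+1]$ by arcs without candidates. The gates of row $N$ end at the server. Apply Lemma 7 with $B=1$ and $r=N$.

We activate one gate $[k,a_k]$ per row, starting from $a_1=1$. Only candidates on active gates have utility one. Call one of their updates *intact* if all of it can still reach the server. We maintain that after row $k$ at most one released update is intact, and that a positive part of any such update has passed through $[k,a_k]$.

Suppose such an update is still intact when row $k+1$ is about to report. A positive part of it has then been taken by $[k+1,a_k]$ or $[k+1,a_k+1]$. Activate that gate. It cannot pass both this part and the new update, so the invariant persists. If no update is intact, activate either gate. The policy is deterministic, so this defines a fixed utility vector on which it earns at most one.

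Offline, let client $k<N$ always move in the direction that the active path did not take. If $a_{k+1}=a_k+1$, it keeps the index $a_k$. Otherwise it increases its index in every row.

Clients of the first kind have distinct values $a_k$ and stay strictly below the active indices. Clients of the second kind have distinct values $k-a_k$ and stay strictly above them. These routes share no gate with each other or with client $N$. Thus $\mathrm{OPT}=N$. $\square$

We remark that for 0/1 utilities, raising the smallest capacity from one model to two lowers the deterministic ratio from $\Omega(\sqrt I)$ to $\Theta(\log I)$.

## V. CONCLUSION

Even with the topology known in advance, not knowing later utilities costs at least a logarithmic factor in the worst case. This bound is tight in the regimes of Corollary 9. Randomization keeps the loss within $O(\log^2I)$ for all integer capacities and all utilities.

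Two gaps remain: a factor $\log r$ for randomized policies with unit capacities, and a factor $\log\log I$ for arbitrary utilities with constant $B\ge2$. Our lower bounds use synthetic topologies and exclude copying and aggregation, so the loss on orbital topologies, or with those operations, is also open.

## REFERENCES

[1] Y. Zhao, Z. Yu, C. Feng, L. You, L. Lei, and D. Yuan, "Orchestrating in the sky: Joint routing and client selection for federated learning in LEO networks," in *Proc. IEEE GLOBECOM*, 2025.

[2] Y. Zhao, D. Yuan, T. Deng, S. Cao, and Y. Dong, "Optimal routing for federated learning over dynamic satellite networks: Tractable or not?" arXiv:2604.19399, 2026.

[3] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-competitive on-line routing," in *Proc. IEEE FOCS*, 1993.

[4] N. Buchbinder and J. Naor, "Improved bounds for online routing and packing via a primal-dual approach," in *Proc. IEEE FOCS*, 2006.

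[5] G. Even and M. Medina, "Online multi-commodity flow with high demands," arXiv:1201.5030, 2012.

[6] Y. Bartal, A. Fiat, and S. Leonardi, "Lower bounds for on-line graph problems with application to on-line circuit and optical routing," in *Proc. ACM STOC*, 1996.

[7] Y. Azar and R. Zachut, "Packet routing and information gathering in lines, rings and trees," in *Proc. ESA*, 2005.

[8] G. Even and M. Medina, "Online packet-routing in grids with bounded buffers," arXiv:1407.4498, 2014.

[9] B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén, "Competitive non-preemptive call control," in *Proc. ACM-SIAM SODA*, 1994.

[10] M. Imase and B. M. Waxman, "Dynamic Steiner tree problem," *SIAM Journal on Discrete Mathematics*, vol. 4, no. 3, 1991.

[11] N. Buchbinder, J. Naor, and D. Wajc, "Lossless online rounding for online bipartite matching (despite its impossibility)," arXiv:2106.04863, 2021.

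[12] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*. Prentice-Hall, 1993.
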